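# Procrastinating in Superposition: Tight Quantum Bounds for Anytime, Adaptive Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Procrastination with Confidence finds a fast configuration of an algorithm in time roughly $\mathrm{OPT}\sum_i \varepsilon_i^{-2}\delta_i^{-1}$. Here configuration $i$ is slower than the optimum by a factor of $1+\varepsilon_i$ even when a $\delta_i$ fraction of its runs is capped. We determine how far a quantum computer with black-box access to capped runs can improve this bound, counting solver time only and ignoring logarithmic factors. The bound becomes $\mathrm{OPT}\,(\sum_i\varepsilon_i^{-2}\delta_i^{-2})^{1/2}$, and this is worst-case optimal for every choice of small $\varepsilon_i,\delta_i$. There is thus a quadratic speedup in the number of configurations and in the accuracy, but none in the timeout fraction.

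Our main result goes beyond the worst case. For arbitrary runtime distributions that are independent across configurations and have a unique optimum, we give an explicit formula for the quantum time needed to verify that optimum. We also give an anytime procedure that finds the optimum in this time without knowing the distributions. For two nearly tied configurations, the slower having a power-law tail of index $\alpha\in(1,2)$, the quantum verification time is the $\alpha$-th root of the classical one.

## 1 Introduction

A solver for a hard problem usually has many parameter settings, or *configurations*. Algorithm configuration asks for the one with the least average runtime on a distribution of instances. We learn about a configuration by running it, and we may cap runs that take too long. Tools such as ParamILS, irace and SMAC carry out this search heuristically.

Kleinberg, Leyton-Brown and Lucier (2017) analyzed the problem in the worst case. They sought a configuration within a factor $1+\varepsilon$ of the best mean runtime $\mathrm{OPT}$ after a $\delta$ fraction of its runs is capped. With $n$ configurations, time $n\,\mathrm{OPT}\,\varepsilon^{-2}\delta^{-1}$ is necessary and sufficient up to logarithms. Structured Procrastination with Confidence (SPC), due to Kleinberg, Leyton-Brown, Lucier and Graham (2019), is an anytime procedure that spends only about $\mathrm{OPT}\,\varepsilon_i^{-2}\delta_i^{-1}$ on a configuration that is $(\varepsilon_i,\delta_i)$-suboptimal. Its authors compare this with the time spent by a verifier who already knows the optimum.

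Each factor in these bounds looks open to a quadratic quantum speedup. The factor $n$ comes from a search, $\varepsilon^{-2}$ from sampling error, and $\delta^{-1}$ from waiting for rare slow instances. However, the quantity being estimated is also the price of observing it, and a superposition of runs lasts as long as its cap. We work out the consequences for every runtime distribution.

### 1.1 Quantum Bandits and Variable-Time Search

We know of no earlier quantum analysis of this problem. The closest result is that of Wang, You, Li and Childs (2021), who identify the best Bernoulli arm with $\widetilde\Theta((\sum_i\Delta_i^{-2})^{1/2})$ queries, where the $\Delta_i$ are the gaps. Belovs (2019) showed that the number of queries needed to distinguish two distributions is of the order of their inverse Hellinger distance. In both works, queries have unit cost and return uncensored values.

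Ambainis (2010) introduced search with unequal query times, where the complexity is essentially the Euclidean norm of those times; see also Ambainis, Kokainis and Vihrovs (2023). There are variable-time versions of amplitude amplification (Ambainis, 2012), amplitude estimation (Chakraborty, Gilyén and Jeffery, 2019) and mean estimation (Hamoudi and Magniez, 2019). Their costs are governed by the root-mean-square runtime of a sampler. Charging that amount per query can be polynomially too pessimistic for our problem (Example 4.7).

### 1.2 Our Contributions

We define a lower confidence bound $L_b(i)$ on the mean runtime of configuration $i$. Like the bound in SPC, it is the mean of a distribution whose tail has been lowered. We lower the tail separately at each doubling of the cap, by an amount that reflects the cost of finding an instance that reaches that cap. Up to logarithmic factors in $b$, this is the largest lower bound that can be established in quantum time $b$.

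Let $b_i$ be the value of $b$ at which $L_b(i)$ passes $\mathrm{OPT}$. If the optimum $i^*$ is unique, put $H=(\sum_{i\ne i^*}b_i^2)^{1/2}$. We prove the following.

- When runtimes are independent across configurations, verifying $i^*$ takes time $\widetilde\Theta(H)$, even for a verifier who is told all the distributions (Theorem 4.1).
- An anytime procedure that is told only $n$ finds $i^*$ in time $\widetilde O(H)$, with no independence assumption (Theorem 3.3).
- In SPC's parameters, this time is $\widetilde O(\mathrm{OPT}\,(\sum_i(\varepsilon_i\delta_i)^{-2})^{1/2})$. That is worst-case optimal for every choice of $\varepsilon_i,\delta_i\le 1/32$ (Corollary 3.6 and Theorem 4.2). In particular, for $\varepsilon,\delta\le1/32$, finding an $(\varepsilon,\delta)$-optimal configuration takes worst-case time $\widetilde\Theta(\sqrt n\,\mathrm{OPT}/(\varepsilon\delta))$.

### 1.3 Other Related Work

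Weisz, György and Szepesvári (2018, 2019) and Weisz et al. (2020) give classical configuration procedures with refined guarantees. Graham, Leyton-Brown and Roughgarden (2023) replace runtime by utility. Quantum mean estimation with unit-cost samples was developed by Heinrich (2002), Montanaro (2015), and Kothari and O'Donnell (2023). An et al. (2021) treat multilevel samplers with known costs.

We borrow several techniques. The product form of our bound is that of Kaplan and Meier (1958). Lemma 3.1 is a version of variable-time amplification, and it uses the small-angle argument of Aaronson and Ambainis (2005). Amplifying over the arms that survive a threshold follows Wang et al. The lower bounds combine Belovs's entrywise change of distribution with the hybrid argument of Bennett et al. (1997).

## 2 Model

An *input* consists of $n\ge2$ configurations, an instance distribution $\Gamma$, and runtimes $R(i,j)\in\{1,2,\dots\}$ measured in machine steps. Write
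$$R(i)=\mathbb E_{j\sim\Gamma}R(i,j),\qquad R_\theta(i)=\mathbb E_{j\sim\Gamma}\min\{R(i,j),\theta\},\qquad \mathrm{OPT}=\min_iR(i).$$
We assume $\mathrm{OPT}<\infty$. A global limit on the length of a run can be modelled by truncating $R$. An input is *independent* if $R(1,j),\dots,R(n,j)$ are independent for $j\sim\Gamma$. Every tuple of runtime distributions arises from an independent input.

**Definition 2.1** (Kleinberg et al., 2017). For $\varepsilon,\delta\in(0,1)$, configuration $i$ is *$(\varepsilon,\delta)$-optimal* if some $\theta$ satisfies both $R_\theta(i)\le(1+\varepsilon)\mathrm{OPT}$ and $\Pr_j(R(i,j)>\theta)\le\delta$. If none does, $i$ is *$(\varepsilon,\delta)$-suboptimal*.

A procedure draws a table of independent instances from $\Gamma$. For each time limit, the size of the table is bounded in advance but otherwise arbitrary. The procedure learns about the instances only through queries
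$$O_\theta:\ |i,j,z\rangle\mapsto|i,j,z\oplus\min\{R(i,j),\theta\}\rangle ,$$
where the cap $\theta$ is a positive integer. A null address leaves $z$ unchanged. As in Ambainis's model, a query costs $\theta$ and all other computation is free. Caps may depend on earlier measurements. A procedure takes time $T$ if its caps sum to at most $T$ on every execution. Probabilities include the draw of the table.

Classical procedures, which pay only $\min\{R(i,j),\theta\}$ per run, can be simulated at constant overhead by doubling caps.

No lower bound for *finding* the optimum can hold on a single input, since a procedure might guess. We therefore use verification as the benchmark for individual inputs.

**Definition 2.2.** Fix an input with a unique optimum $i^*$ and put $\mu=\mathrm{OPT}$. A *verifier* for it is a procedure, designed with full knowledge of the input, that accepts it with probability at least $2/3$. The verifier must reject, with probability at least $2/3$, every input in which some $i\ne i^*$ has $R(i)\le\mu$. The *verification time* is the least time of any verifier.

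We write $\log$ for $\log_2$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide fixed powers of the logarithms of $n$ and of the time involved. Proofs omitted from the main text are in Appendix A.

**Lemma 2.3.** A procedure taking time $T\ge1$ can be simulated by a measurement-free circuit whose sequence of caps depends only on $T$ and sums to $O(T\log 2T)$.

**Fact 2.4** (Brassard et al., 2002). Suppose a measurement-free circuit $A$ sets a flag with probability $\sin^2\phi$, where $\phi\in[0,\pi/2]$.

1. For odd $r$, a total of $r$ calls to $A$ and $A^{-1}$ produce the same normalized flagged state with amplitude $\sin r\phi$.
2. For $a\in(0,1]$ and $\zeta\le1/2$, $O(a^{-1}\log(1/\zeta))$ controlled calls produce $\hat\phi\in[0,\pi/2]$ such that $|\hat\phi-\phi|\le a$ with probability at least $1-\zeta$.

## 3 Quantum Procrastination

### 3.1 Description of the algorithm

Fix a configuration $i$ and let $S(x)=\Pr_j(R(i,j)>x)$, so that $R(i)=\sum_{x\ge0}S(x)$. An instance is *pending at level $k$* if its runtime is at least $2^k$. This has probability $p_k=S(2^k-1)$. *Block $k$* is the set of integers $2^k\le x<2^{k+1}$. For $x$ in block $k$, let $q(x)=S(x)/p_k$. Define
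$$c_k=\max_{0\le l\le k}2^l\sqrt{p_l/p_k},\qquad \beta(q,a)=\sin^2\big((\arcsin\sqrt q-a)_+\big).$$

Think of $c_k$ as the cost of producing an instance pending at level $k$. Finding one among those pending at level $l$ takes about $\sqrt{p_l/p_k}$ Grover iterations, each costing at least $2^l$. In time $b$ we can afford about $b/c_k$ such preparations, which determine an angle to within about $c_k/b$.

This suggests setting $S_b(0)=1$ and
$$S_b(x)=S_b(2^k-1)\,\beta\big(q(x),c_k/b\big)\quad(x\text{ in block }k),\qquad L_b(i)=\sum_{x\ge0}S_b(x).\tag{1}$$
If $p_k=0$, we set $S_b=0$ on block $k$.

The function $S_b$ is nonincreasing and at most $S$. It vanishes from the first block with $c_k\ge2b$ onward, and hence for $x\ge4b$. As $b$ grows, $L_b(i)$ is continuous, nondecreasing, and tends to $R(i)$. Put
$$b_i=\sup\{b>0:L_b(i)\le\mathrm{OPT}\}.\tag{2}$$
Then $b_i\ge1/2$. If $i$ is optimal then $b_i=\infty$. Otherwise $b_i$ is finite and $L_{b_i}(i)=\mathrm{OPT}$.

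The algorithm runs in epochs with budgets $W=2,4,8,\dots$. Within an epoch, set $K=\log W+4$ and $\eta=1/(60W^2)$. Each use of Fact 2.4 has $\zeta=(nW)^{-C}$ for a large constant $C$, and $\widetilde O$ hides powers of $\log(nW)$.

SPC keeps a queue of pending instances. We keep a circuit that prepares their superposition, and we build it with the next lemma. A *chain* consists of a free state preparation followed by at most $K$ measurement-free stages, of costs $d_0,d_1,\dots\ge1$. Each stage writes a new flag and leaves earlier flags alone. Let $P_k$ be the probability that the first $k$ flags are all set.

**Lemma 3.1.** There is a factor $\Lambda=\widetilde O(1)$, with $\Lambda\ge1$, and a procedure that successively builds circuits $A_0,A_1,\dots$ from a chain. If its angle estimates are accurate, the following hold whenever $P_k>0$.

1. $A_k$ prepares the state after $k$ stages, conditioned on their flags being set, with flagged amplitude at least $1/(8\sqrt K)$.
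2. The cost of $A_k$ and the total time to build it are each at most $\Lambda\max_{l<k}d_l\sqrt{P_l/P_k}$. Both are zero for $k=0$.
3. The procedure also obtains an estimate of $P_k$ within a factor of two.

We use the lemma twice. A chain over instances gives a subroutine $\mathrm{Bound}(i,b)$ that returns a lower confidence bound on $R(i)$ (Section 3.2). A chain over configurations takes the place of SPC's scheduler.

The second chain has a threshold $m$ and starts from the uniform superposition over a nonempty set $I$ of configurations. Stage $k$ runs $\mathrm{Bound}(i,2^k)$ in fresh registers and sets its flag if the result is at most $m$. Lemma 2.3 lets all configurations share one sequence of caps, so this stage costs at most $\Lambda'2^k$ for some $\Lambda'=\widetilde O(1)$. Let $N_k=|I|P_k$ be the expected number of survivors of $k$ stages, and let $\hat N_k$ be its estimate.

> **Algorithm 1: Quantum Procrastination**
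>
> **Search$(m)$.** For $k=0,1,2,\dots$:
> 1. Build $A_k$ and obtain $\hat N_k$. If the total building time would exceed $2\Lambda\Lambda'W$, return *empty*.
> 2. If $\hat N_k<1/4$, return *empty*.
> 3. If $4^k\hat N_k>W^2$, run $A_k$ until its flag is set, then measure and return the configuration.
>
> **Main loop.** Let $I$ contain all configurations. For $W=2,4,8,\dots$:
> 1. Draw a new table. Set $m_-=1-\eta$ and $m_+=8W$, and run Search$(m_+)$.
> 2. Bisect over multiples of $\eta$ until $m_+=m_-+\eta$. A threshold replaces $m_-$ if Search returns *empty*, and replaces $m_+$ otherwise.
> 3. Record the configuration returned at the final $m_+$.
>
> When interrupted, output the last recorded configuration, or any configuration if there is none.

Stage $k$ is used only if $1/4\le\hat N_k\le W^2/4^k$, so Bound is called only with $b\le2W$. Every subroutine is cut off at the time bound proved for it below, so those time bounds hold even when an estimate fails.

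### 3.2 Justification of the lower confidence bound

**Lemma 3.2.** There is a subroutine $\mathrm{Bound}(i,b)$ that takes time $\widetilde O(b)$ and returns a multiple of $\eta$ in $[1,8W]$. Call the table *good* if, for each $i$ and each power of two $1\le b\le2W$,
$$\Pr\big(L_b(i)\le\mathrm{Bound}(i,b)\le R(i)\ \big|\ \text{table}\big)\ge1-(nW)^{-10}.$$
For a table size depending only on $n$ and $W$, the table is good with probability at least $1-(nW)^{-10}$.

The main difficulty is that a block has too many points for us to estimate each $q(x)$. Estimating their average is too coarse, because it loses the extra precision available where $q(x)$ is near $0$ or $1$. We split each block into a few intervals on which the available precision is roughly constant.

### 3.3 Running time analysis

**Theorem 3.3.** On any input, if Algorithm 1 is interrupted at time $t\ge2$, then with probability $1-O(1/t)$ its output $\hat\imath$ satisfies
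$$t\le\operatorname{polylog}(nt)\cdot\Big(\sum_i\min\{b_i,b_{\hat\imath}\}^2\Big)^{1/2}.$$
In particular, if the optimum is unique, it is returned with probability $1-O(1/t)$ at every time $t$ beyond $\widetilde O(H)$.

The theorem rests on two properties of Search. An empty search shows that the threshold is below $\mathrm{OPT}$. At such a threshold, a nonempty search can return only a configuration that is hard to rule out.

**Lemma 3.4.** Let the table be good and let $m$ be a multiple of $\eta$. Search$(m)$ takes time $\widetilde O(W)$, and the following hold except with probability $O((nW)^{-3})$.

1. If $m=8W$, or if some $i\in I$ has $R(i)<m+\eta$, it does not return *empty*.
2. If $m\le\mathrm{OPT}$ and it returns $\hat\imath$, then $W^2\le16\sum_{i\in I}\min\{b_i,b_{\hat\imath}\}^2$.

To compare Theorem 3.3 with SPC, we bound $b_i$.

**Lemma 3.5.** Let $v_k=\max_{l\le k}2^l\sqrt{p_l}$. For $x$ in block $k$,
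$$S(x)-S_b(x)\le 2(k+1)\,v_k\sqrt{S(x)}\,/\,b.\tag{3}$$
If $i$ is $(\varepsilon,\delta)$-suboptimal, then $b_i\le18\,\mathrm{OPT}\log(6\,\mathrm{OPT}/\delta)/(\varepsilon\delta)$.

**Corollary 3.6.** Suppose $s$ configurations are $(\varepsilon,\delta)$-optimal and every other configuration $i$ is $(\varepsilon_i,\delta_i)$-suboptimal. At every time $t$ beyond
$$\widetilde O\bigg(\mathrm{OPT}\Big(\frac{s}{\varepsilon^2\delta^2}+\sum_{\text{other }i}\frac1{\varepsilon_i^2\delta_i^2}\Big)^{1/2}\bigg),$$
Algorithm 1 returns an $(\varepsilon,\delta)$-optimal configuration with probability $1-O(1/t)$.

*Proof.* Suppose $\hat\imath$ is $(\varepsilon,\delta)$-suboptimal. In Theorem 3.3, bound the minimum by $b_{\hat\imath}$ for the $s$ good configurations and by $b_i$ for the others. Then apply Lemma 3.5. ∎

## 4 Lower Bounds

### 4.1 Main results

**Theorem 4.1.** For every independent input with a unique optimum $i^*$, the verification time $T$ satisfies
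$$T\log 2T=\Omega\bigg(\Big(\sum_{i\ne i^*}\frac{b_i^2}{\log^3(2+b_i)}\Big)^{1/2}\bigg)\qquad\text{and}\qquad T=\widetilde O(H).$$
All constants are absolute. Hence $T=\widetilde\Theta(H)$.

The second lower bound applies to procedures that only have to find the optimum.

**Theorem 4.2.** Fix an integer $\mu\ge2$ and pairs $(\varepsilon_i,\delta_i)\in(0,1/32]^2$ for $i=2,\dots,n$. There are $n$ inputs with the following properties. Each has $\mathrm{OPT}\in[\mu/2,\mu]$, and after relabelling, its configuration $i$ is $(\varepsilon_i,\delta_i)$-suboptimal for all $i\ge2$. Any procedure that takes time $T$ and finds the optimum with probability at least $2/3$ on each of them has
$$T\log2T=\Omega\bigg(\mu\Big(\sum_{i\ge2}\frac1{\varepsilon_i^2\delta_i^2}\Big)^{1/2}\bigg).$$

Both proofs use a notion of distance that accounts for the cap. For a runtime distribution $F$, let $|F\rangle=\sum_x\sqrt{F(\{x\})}\,|x\rangle$. The Hellinger distance between $F$ and $F'$ is $\||F\rangle-|F'\rangle\|$. Let $Q_\theta|x,z\rangle=|x,z\oplus\min\{x,\theta\}\rangle$. We call $F$ and $F'$ *$\rho$-close* if some unitary $U$ satisfies
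$$U|F\rangle=|F'\rangle\qquad\text{and}\qquad\|[U\otimes \mathrm{Id},Q_\theta]\|\le\rho\,\theta\quad\text{for all }\theta.$$
Multiplying unitaries shows that closeness parameters add along a sequence of distributions.

**Lemma 4.3.** Suppose $F$ and $F'$ give equal mass to each $x<y$, and their conditional distributions on $\{x\ge y\}$ are at Hellinger distance $h$. Then they are $(2h/y)$-close.

**Lemma 4.4.** The distributions with tails $S$ and $S_b$ are $O(\log^{3/2}(2+b)/b)$-close.

The maximum in the definition of $c_k$ is what makes Lemma 4.4 work. A change at level $k$ is also a change to the conditional distribution at any lower level $l$. Viewed from level $l$, it is visible to cheaper queries but is smaller by a factor $\sqrt{p_k/p_l}$. We choose the best $l$.

**Lemma 4.5.** Consider an independent input with distributions $F_1,\dots,F_n$. For each $i$ in a nonempty set $I$, form an independent alternative by replacing $F_i$ with a $\rho_i$-close distribution. Suppose a procedure takes time $T$, and its acceptance probability on each alternative differs by at least $1/3$ from that on the original. Then $T\log2T=\Omega((\sum_{i\in I}\rho_i^{-2})^{1/2})$.

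### 4.2 Examples

In both examples there are two independent configurations, with $R(1)=R(2)-\Delta$ for a small $\Delta>0$. The first concerns power-law tails, which are often observed in combinatorial search (Gomes et al., 2000).

**Example 4.6.** Fix a distribution for configuration 2 with $S(x)=\Theta(x^{-\alpha})$, where $1<\alpha<2$, and let $\Delta\to0$. Since $S_b$ vanishes from $4b$ onward, $R(2)-L_b(2)=\Omega(b^{1-\alpha})$. Also $v_k=\Theta(2^{k(1-\alpha/2)})$. Summing (3) over $x\le b$ and $S(x)$ over $x>b$ gives $R(2)-L_b(2)=O(b^{1-\alpha}\log b)$. The quantum verification time is therefore
$$\widetilde\Theta\big(\Delta^{-1/(\alpha-1)}\big).$$

The classical verification time is $\Theta(\Delta^{-\alpha/(\alpha-1)})$. For the lower bound, truncate configuration 2 at a small multiple of $\Delta^{-1/(\alpha-1)}$. Its mean falls by at least $\Delta$, while each run changes with probability $O(\Delta^{\alpha/(\alpha-1)})$.

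For the upper bound, let $\theta$ be a large multiple of $\Delta^{-1/(\alpha-1)}$, so that capping at $\theta$ lowers the mean by at most $\Delta/4$. Take a large multiple of $\theta^\alpha$ capped runs $Y$. Accept if their empirical second moment is $O(\theta^{2-\alpha})$ and their empirical mean exceeds $R(1)+\Delta/2$. On any input, $\operatorname{Var}(Y^2)\le\theta^2\,\mathbb EY^2$. By Chebyshev's inequality, the first check is therefore unlikely to pass unless $\mathbb EY^2=O(\theta^{2-\alpha})$. In that case the empirical mean is likely to be within $\Delta/4$ of $\mathbb EY$. On the true input both checks are likely to pass within time $O(\theta^\alpha)$, so we reject on an overrun.

The speedup thus has degree $\alpha$, which tends to $1$ as the tail gets heavier.

**Example 4.7.** Let configuration 2 take time $1/\delta$ with probability $\delta$ and time $1$ otherwise, where $1/\delta\ge4$ is a power of two. Block 0 has $q=\delta$ and $c_0=1$. For $1\le k<\log(1/\delta)$, block $k$ has $q=1$ and $c_k=\max\{\delta^{-1/2},2^k\}$, so it contributes a factor $\cos^2(c_k/b)$ when $b\ge1/\delta$. For such $b$, equation (1) gives $R(2)-L_b(2)=\Theta\big(1/(b\sqrt\delta)+1/(b\delta)^2\big)$. Hence
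$$b_2=\Theta\Big(\frac1{\Delta\sqrt\delta}+\frac1{\delta\sqrt\Delta}\Big).$$
At $\Delta=\delta$ this is $\Theta(\delta^{-3/2})$, whereas SPC's guarantee is $\widetilde O(\delta^{-3})$. Multiplying the usual quantum query count (standard deviation divided by $\Delta$) by the root-mean-square runtime gives only $\delta^{-2}$.

## 5 Handling Many Configurations

Suppose configurations are sampled from a large pool. Let $\mathrm{OPT}^\gamma$ be the least $v$ with $\Pr_i(R(i)\le v)\ge\gamma$, and assume it is finite. Given $\gamma\le1/2$, we want, with probability at least $2/3$, a configuration that is $(\varepsilon,\delta)$-optimal relative to $\mathrm{OPT}^\gamma$. For $\varepsilon,\delta\le1/32$, the worst-case quantum time is
$$\widetilde\Theta\Big(\frac{\mathrm{OPT}^\gamma}{\varepsilon\,\delta\sqrt\gamma}\Big).$$

For the upper bound, sample $\lceil3/\gamma\rceil$ configurations. With probability at least $1-e^{-3}$, one has mean at most $\mathrm{OPT}^\gamma$, and Corollary 3.6 applies. For the lower bound, use Theorem 4.2 with $n=\lfloor1/\gamma\rfloor$ and all pairs equal to $(\varepsilon,\delta)$. Let the pool be uniform on these configurations, so that $\mathrm{OPT}^\gamma=\mathrm{OPT}$.

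## 6 Conclusion

With quantum access to capped runs, the sum in SPC's bound becomes a Euclidean norm and $\varepsilon^{-2}$ becomes $\varepsilon^{-1}$, while the factor $\delta^{-1}$ remains. On every independent input with a unique optimum, the bound (1) determines the verification time up to logarithms, and one anytime procedure matches it.

We have not optimized the logarithmic factors, the table size, or the computation between runs. Our lower bounds treat the solver as a black box. The verification time of correlated inputs remains open: it is $\widetilde O(H)$, but cheap runs of one configuration might help to locate the slow instances of another.

## A Omitted Proofs

### A.1 Proof of Lemma 2.3

Round each cap up to a power of two. Two queries at the rounded cap simulate the original query, one to compute and one to uncompute.

Place the rounded calls on a timeline. A call with cap $2^k$ lasts $2^k$ units and starts at the first multiple of $2^k$ at or after the end of the previous call. All calls then end by time $4T$.

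The simulating circuit visits each integer $0\le u<4T$. It offers one slot for every power of two $2^k\le2T$ that divides $u$. Measurements are deferred by copying their outcomes to fresh registers. These records determine whether a slot is used or receives the null address. The slots for each $k$ cost $O(T)$ in total, and there are $O(\log2T)$ values of $k$. ∎

### A.2 Proof of Lemma 3.1

Put $\sigma=K^{-1/2}$. Let $C_k$ be the cost of $A_k$ and $s_k$ its flagged amplitude. The circuit $A_0$ is the initial preparation, so $C_0=0$ and $s_0=1$.

Follow $A_k$ by stage $k$ and take the conjunction of the two flags. This circuit costs $C_k+d_k$ and has amplitude
$$\sin\phi=s_k\sqrt{P_{k+1}/P_k}.$$
Estimate $\phi$ at precisions $a=1,\frac12,\frac14,\dots$ until $\hat\phi\ge40Ka$. This takes $\widetilde O(1/\phi)$ calls and gives $|\hat\phi-\phi|\le\hat\phi/(40K)$. For $k\ge1$, estimate $\arcsin s_k$ in the same way. The resulting estimates of the ratios $P_{k+1}/P_k$ multiply to give every $P_k$ within a factor of two.

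Let $r$ be the largest odd positive integer with $r\hat\phi\le\sigma/2$, or $1$ if there is none. Let $A_{k+1}$ be the $r$-fold amplification. Then $r\phi\ge\sigma/7$, and either $r=1$ or $r\phi\le\sigma$. Consequently
$$s_{k+1}\ge\frac\sigma8,\qquad s_{k+1}\ge\Big(1-\frac1{6K}\Big)r\sin\phi,\qquad C_{k+1}=r(C_k+d_k).$$
The quantities $u_k=C_k\sqrt{P_k}/s_k$ therefore satisfy
$$u_{k+1}\le\Big(1-\frac1{6K}\Big)^{-1}\big(u_k+8\sqrt K\,d_k\sqrt{P_k}\big).$$
There are at most $K$ stages, so $C_k=O(K^{3/2})\max_{l<k}d_l\sqrt{P_l/P_k}$.

Since $1/\phi\le7r/\sigma$, the estimates at step $k$ take time $\widetilde O(C_{k+1})$. The costs $C_k$ are nondecreasing, so summing over the steps bounds the building time. ∎

### A.3 Proof of Lemma 3.2

In Steps 1 and 2, all distributional quantities refer to the empirical distribution of configuration $i$ on the table, and $b\le4W$ is a power of two. We compute, in time $\widetilde O(b)$, a number $Z$ with
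$$L_b(i)\le Z\le R_{8W}(i).\tag{4}$$
There are at most $\widetilde O(W)$ angle estimates. We assume that all are accurate, which fails with probability at most $(nW)^{-10}$ when $C$ is large.

**Step 1: one block.** Suppose $A_k$ prepares an instance uniformly distributed among those pending at level $k$, with amplitude $s\ge1/(8\sqrt K)$ and cost $C_k$. Let $a\in(0,1]$. We show how to compute, in time $\widetilde O((C_k+2^{k+1})/a)$ up to further factors of $\log(2/a)$, numbers $g_k$ and $z_k$ with
$$\beta\big(q(x_k),a\big)\le g_k\le q(x_k),\qquad\sum_x\beta(q(x),a)\le z_k\le\sum_xq(x).\tag{5}$$
Here the sums run over block $k$, and $x_k=2^{k+1}-1$ is its last point.

Set $a_1=a/(2e^7)$ and $a_2=a_1/(4\pi^2e^7)$. For an interval $J$ of the block, write the average of $q$ over $J$ as $\sin^2\psi_J$, with $\psi_J\in[0,\pi/2]$.

We can estimate $\psi_J$ to within $a_2$ as follows. Run $A_k$, choose $x\in J$ uniformly, and test $R(i,j)>x$ with cap $2^{k+1}$. The events "flagged and the test holds" and "flagged and the test fails" have amplitudes $s\sin\psi_J$ and $s\cos\psi_J$. Estimate each to within $a_2/(32\sqrt K)$ and take the angle of the resulting vector. This uses $\widetilde O(1/a)$ calls. Taking $J=\{x\}$ estimates $\phi_x=\arcsin\sqrt{q(x)}$. In particular, $g_k=\sin^2((\hat\phi_{x_k}-a_2)_+)$ satisfies (5).

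To obtain $z_k$, define
$$\lambda(\phi)=\ln\frac{\phi+a_2}{\pi/2-\phi+a_2},\qquad w(\phi)=\min\{\phi,\pi/2-\phi\}+a_2.$$
Starting with the whole block, halve an interval whenever the estimated values of $\lambda(\phi_x)$ at its endpoints differ by more than $4$. Each such value has error at most $2\ln2<3/2$. Thus $\lambda(\phi_x)$ falls by more than $1$ across every interval that is split. It is monotone in $x$ with range $O(\log(2/a))$, so only $O(\log(2/a))$ intervals are split at each of at most $k$ depths.

On a final interval $J$, $\lambda(\phi_x)$ varies by at most $7$. Hence $\phi+a_2$, $\pi/2-\phi+a_2$ and $w(\phi)$ each vary by a factor of at most $e^7$ between the extreme angles of $J$. The angle $\psi_J$ lies between those extremes.

Let $z_k$ be the sum of $|J|\sin^2((\hat\psi_J-a_2)_+)$ over the final intervals. Each term lies between $|J|\,\beta(\sin^2\psi_J,2a_2)$ and $\sum_{x\in J}q(x)$. It remains to prove that
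$$|J|\,\beta(\sin^2\psi_J,2a_2)\ge\sum_{x\in J}\beta(q(x),a).\tag{6}$$
If $\phi_x\le a$ throughout $J$, the right side is zero. Otherwise $\phi_x\ge e^{-7}a-a_2\ge a_1$ throughout $J$, and so
$$q(x)-\beta(q(x),a)\ \ge\ \sin a_1\,\sin(2\phi_x-a_1)\ \ge\ \frac{2a_1}{\pi^2}\,w(\phi_x).$$
The derivative of $\sin^2u$ is at most $2\min\{u,\pi/2-u\}$, so for every $x\in J$ we also have
$$\sin^2\psi_J-\beta(\sin^2\psi_J,2a_2)\ \le\ 8a_2\,w(\psi_J)\ \le\ \frac{2a_1}{\pi^2}\,w(\phi_x).$$
Combining the last two displays and summing over $x\in J$ gives (6).

**Step 2: all blocks.** Apply Lemma 3.1 to the chain that starts with a uniform instance and whose stage $k$ tests $R(i,j)\ge2^{k+1}$. Here $d_k=2^{k+1}$ and $P_k=p_k$. The cost and building time of $A_k$ are therefore at most $2\Lambda c_k$.

Build $A_k$ for the levels with $2^k<2b$, stopping if its cost or the building time would exceed $4\Lambda b$. Since $c_k\ge2^k$ is nondecreasing, this reaches every level with $c_k<2b$. These include all the levels that contribute to $L_b(i)$.

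At each level reached, use Step 1 with
$$a=\min\Big\{1,\frac{C_k+2^{k+1}}{4\Lambda b}\Big\}\le\frac{c_k}{b}.$$
This takes time $\widetilde O(b)$. By (1) and (5), the number $Z=1+\sum_kz_k\prod_{l<k}g_l$ satisfies (4).

**Step 3: sampling and rounding.** We return to the true distribution. Let $1\le b\le2W$, and suppose $L_b(i)>1$. Then $u=\arcsin\sqrt{S(1)}-1/b$ is positive. With $v=1/(2b)$,
$$L_{2b}(i)-L_b(i)\ge\sin^2(u+v)-\sin^2u\ge\sin^2v\ge\frac1{5b^2}\ge3\eta.\tag{7}$$

For fixed $b$, $L_b$ is a continuous function of finitely many values of $S$. Continuity where $p_k=0$ follows from $0\le S_b\le S$. The domain is compact, so the continuity is uniform. By Hoeffding's inequality, some table size depending only on $n$ and $W$ ensures the following with probability at least $1-(nW)^{-10}$: for all $i$ and all powers of two $1\le b\le4W$, the empirical values of $L_b(i)$ and $R_{8W}(i)$ are within $\eta$ of their true values.

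$\mathrm{Bound}(i,b)$ computes $Z$ with parameter $2b$, subtracts $\eta$, rounds down to a multiple of $\eta$, and clips the result to $[1,8W]$. By (4), the output is at most $R(i)$ and at least $\max\{1,L_{2b}(i)-3\eta\}$. By (7), the latter is at least $L_b(i)$. ∎

### A.4 Proof of Lemma 3.4

Assume the angle estimates made for the chain over configurations are accurate. Each stage reads $i$ and writes only to fresh registers. Hence $N_k=\sum_{i\in I}\pi_k(i)$, where $\pi_k(i)$ is the probability that $i$ passes the first $k$ calls to Bound. Measuring the flagged state of $A_k$ gives $i$ with probability $\pi_k(i)/N_k$.

When Search reaches iteration $k$, we have $4^lN_l\le2W^2$ for all $l<k$. By Lemma 3.1, the cost and building time of $A_k$ are at most $\Lambda\Lambda'W\sqrt{2/N_k}$. A configuration is measured only when $N_k\ge1/8$, and $O(K\log(1/\zeta))$ attempts set the flag except with probability $\zeta$. This proves the time bound.

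For part 1, suppose $R(i)<m+\eta$. A multiple of $\eta$ that is at most $R(i)$ is also at most $m$. Lemma 3.2 gives $N_k\ge\pi_k(i)\ge1/2$ for all $k$, so neither rule for returning *empty* applies. If $m=8W$, every configuration always passes and the same conclusion holds.

For part 2, suppose Search returns at iteration $k$, and let $I_k=\{i\in I:b_i\ge2^{k-1}\}$. If $k=0$ then $I_k=I$. Otherwise each $i\notin I_k$ has $L_{2^{k-1}}(i)>\mathrm{OPT}\ge m$, so $\pi_k(i)\le(nW)^{-10}$. Since $N_k\ge1/8$, the set $I_k$ is nonempty and $N_k\le2|I_k|$. Also $\hat\imath\in I_k$, except with probability at most $8n(nW)^{-10}$. Therefore
$$W^2<2\cdot4^kN_k\le16\cdot4^{k-1}|I_k|\le16\sum_{i\in I}\min\{b_i,b_{\hat\imath}\}^2.\qquad∎$$

### A.5 Proof of Theorem 3.3

An epoch makes $O(\log W)$ searches and takes time $\widetilde O(W)$. With probability $1-O((nW)^{-2})$, its table is good and Lemma 3.4 holds for all its searches.

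Initially $m_-+\eta=1\le\mathrm{OPT}$, and part 1 of that lemma preserves the inequality $m_-+\eta\le\mathrm{OPT}$. The final $m_+$ is therefore at most $\mathrm{OPT}$, so part 2 applies to the recorded configuration.

If $W$ is the budget of the last epoch completed by time $t$, then $t\le W\operatorname{polylog}(nW)$. This gives the stated inequality and failure probability. If no epoch has been completed, then $t\le\operatorname{polylog}(n)$, and the inequality holds because every $b_i\ge1/2$.

Finally, if the optimum is unique and $\hat\imath\ne i^*$, the sum in the theorem is at most $H^2+b_{\hat\imath}^2\le2H^2$. ∎

### A.6 Proof of Lemma 3.5

We may assume $S(x)>0$. Since $\sqrt{\beta(q,a)}\ge\sqrt q-a$, we have $\beta(q,a)/q\ge1-2a/\sqrt q$.

By (1), $S_b(x)/S(x)$ is a product of $k+1$ such ratios, each in $[0,1]$. The ratio for level $l$ has $a=c_l/b=v_l/(b\sqrt{p_l})$ and $q\ge S(x)/p_l$. It is therefore at least $1-2v_k/(b\sqrt{S(x)})$. This proves (3).

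Now let $i$ be $(\varepsilon,\delta)$-suboptimal and put $\mu=\mathrm{OPT}$. Let $\theta$ be the least integer with $R_\theta(i)>(1+\varepsilon)\mu$. By Definition 2.1, such an integer exists and $S(x)>\delta$ for all $x<\theta$. Minimality gives $R_\theta(i)\le2\mu+1\le3\mu$, and hence $\theta\le3\mu/\delta$.

For $2^k\le\theta$ we have $v_k^2\le\theta R_\theta(i)$. By Cauchy–Schwarz, $\sum_{x<\theta}\sqrt{S(x)}\le\sqrt{\theta R_\theta(i)}$. Summing (3) over $1\le x<\theta$ yields
$$R_\theta(i)-L_b(i)\le\frac{2\log(2\theta)\,\theta R_\theta(i)}b\le\frac{18\mu^2\log(6\mu/\delta)}{\delta b}.$$
At the value of $b$ in the lemma, the right side equals $\varepsilon\mu$, so $L_b(i)>\mu$. ∎

### A.7 Proof of Lemma 4.3

Let $u$ and $u'$ be the unit vectors of the two conditional distributions. Let $U$ rotate $u$ to $u'$ in their span and fix its orthogonal complement. Then $U|F\rangle=|F'\rangle$ and $\|U-\mathrm{Id}\|=h$.

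The operator $U$ acts nontrivially only within the span of $\{|x\rangle:x\ge y\}$. If $\theta\le y$, then $\min\{x,\theta\}$ is constant there, so $U\otimes\mathrm{Id}$ commutes with $Q_\theta$. If $\theta>y$, the commutator has norm at most $2h\le(2h/y)\theta$. ∎

### A.8 Proof of Lemma 4.4

Let $\Phi$ have density $\sin2u$ on $[0,\pi/2]$, so that $\Pr(\Phi<\phi)=\sin^2\phi$. We first show that the Hellinger distance between $\Phi$ and $\Phi+a$ is
$$O\big(a\sqrt{\log(2+1/a)}\big).\tag{8}$$

This is trivial for $a\ge1/10$. Otherwise let $g(u)=\sqrt{\sin2u}$, extended by zero, and consider $\int(g(u)-g(u-a))^2\,du$. The points within $2a$ of $0$ or $\pi/2$ have total length $O(a)$, and the integrand there is $O(a)$. At any other point of $[0,\pi/2]$, let $D$ be the distance to the nearer endpoint. On $[u-a,u]$ we have $(g')^2=O(1/D)$, so the integrand is $O(a^2/D)$. The integrand vanishes at all remaining points. Integrating proves (8).

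Let $k_0\ge0$ be the first level with $2^{k_0}\ge2b$. We turn $S$ into $S_b$ by modifying the levels $k=k_0,k_0-1,\dots,0$ in that order, skipping those with $p_k=0$. Modifying level $k$ replaces the conditional tail $q(x)$ on block $k$ by $\beta(q(x),c_k/b)$. It preserves the masses below $2^k$. It also preserves the conditional distribution on $\{R\ge2^{k+1}\}$, if that event keeps positive mass. Because of the order, $p_0,\dots,p_k$ still have their original values when level $k$ is modified.

Conditional on $R\ge2^k$, we can generate the runtime before the modification as follows. For $x$ in block $k$, declare $R>x$ exactly when $\Phi<\arcsin\sqrt{q(x)}$. If the run survives the block, sample from the conditional distribution on $\{R\ge2^{k+1}\}$. The same rule applied to $\Phi+c_k/b$ generates the runtime after the modification.

Hellinger distance cannot increase under a common randomized map. By (8) and $c_k\ge1$, the two conditional distributions on $\{R\ge2^k\}$ are thus at distance $O\big((c_k/b)\sqrt{\log(2+b)}\big)$.

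Choose $l\le k$ with $c_k=2^l\sqrt{p_l/p_k}$. Conditioning on $\{R\ge2^l\}$ instead multiplies the distance by $\sqrt{p_k/p_l}$, which gives $O\big((2^l/b)\sqrt{\log(2+b)}\big)$. By Lemma 4.3 with $y=2^l$, the distributions before and after the modification are $O(\sqrt{\log(2+b)}/b)$-close. There are $O(\log(2+b))$ modifications, and their closeness parameters add. ∎

### A.9 Proof of Lemma 4.5

By Lemma 2.3, we may assume a measurement-free circuit with fixed caps $\theta_1,\theta_2,\dots$ summing to $T'=O(T\log2T)$. Represent table entry $(i,j)$ by a register in the state $|F_i\rangle$. A query applies $Q_\theta$ to the addressed register and the answer register. The table registers act only as controls, so this reproduces the random table of an independent input.

Let $\psi_t$ be the joint state just before query $t$ on the original input. Let $\psi$ and $\psi^{(i)}$ be the final states on the original input and on alternative $i$. Let $\Pi_i$ project onto addresses with configuration $i$.

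Let $V_i$ apply the unitary witnessing $\rho_i$-closeness to every table register of configuration $i$. It maps the original initial state to that of alternative $i$. It commutes with all operations other than queries.

A query is block diagonal in the address. Blocks for other configurations commute with $V_i$. The block for $(i,j)$ can fail to commute only with the factor of $V_i$ on entry $(i,j)$. Hence
$$\|[O_{\theta_t},V_i]\psi_t\|\le\rho_i\theta_t\|\Pi_i\psi_t\|.$$
Moving $V_i$ through the circuit one query at a time gives
$$\|\psi^{(i)}-V_i\psi\|\le\rho_i\sum_t\theta_t\|\Pi_i\psi_t\|.$$

The operator $V_i$ does not affect the output register, so the left side is at least $1/3$. By Cauchy–Schwarz,
$$\rho_i^{-2}\le9T'\sum_t\theta_t\|\Pi_i\psi_t\|^2.$$
The projections $\Pi_i$ are mutually orthogonal, so summing over $i$ gives $\sum_i\rho_i^{-2}\le9T'^2$. ∎

### A.10 Proof of Theorem 4.1

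For each $i\ne i^*$, replace the tail $S$ of configuration $i$ by $S_{b_i}$. Its mean becomes $L_{b_i}(i)=\mathrm{OPT}$, so a verifier must reject this alternative. Lemmas 4.4 and 4.5 give the lower bound.

For the upper bound, let $W=\Theta(H)$ be a power of two that exceeds both $4H$ and a large absolute constant. Run Search on the configurations other than $i^*$, with $m$ equal to the known value of $\mathrm{OPT}$ rounded down to a multiple of $\eta$. Accept if it returns *empty*.

If one of these configurations has mean at most that known value, part 1 of Lemma 3.4 shows that we reject with probability at least $2/3$. On the true input, part 2 shows that returning a configuration would imply $W\le4H$. We therefore accept with probability at least $2/3$. This direction does not use independence. ∎

### A.11 Proof of Theorem 4.2

All the inputs are independent, and configuration 1 always takes time $\mu$. For $i\ge2$ put
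$$y_i=\Big\lfloor\frac{\mu}{16\delta_i}\Big\rfloor,\qquad w_i=\frac{\mu-1}{2y_i-1}.$$
Then $y_i\ge\mu/(32\delta_i)\ge\mu$ and $\mu/4\le w_iy_i\le\mu$. It follows that $4\delta_i\le w_i\le1$.

Let $F_i^{\pm}$ give the runtimes $1$, $y_i$ and $3y_i$ the respective probabilities
$$1-w_i,\qquad w_i\big(\tfrac12\mp4\varepsilon_i\big),\qquad w_i\big(\tfrac12\pm4\varepsilon_i\big).$$
Its mean is $\mu\pm8\varepsilon_iw_iy_i$, and $2\varepsilon_i\mu\le8\varepsilon_iw_iy_i\le\mu/4$.

Input 1 uses $F_i^+$ for every $i\ge2$. Input $i\ge2$ differs from it only in using $F_i^-$ for configuration $i$. In every input $i$, the unique optimum is configuration $i$, and $\mathrm{OPT}\in[\mu/2,\mu]$.

Under $F_i^+$, the runtime $3y_i$ has probability greater than $\delta_i$. Any cap allowed by Definition 2.1 therefore leaves the mean unchanged, so this configuration is $(\varepsilon_i,\delta_i)$-suboptimal. In input $i\ge2$, configuration 1 is $(\varepsilon_i,\delta_i)$-suboptimal, because $(1+\varepsilon_i)(1-2\varepsilon_i)<1$. Exchanging the labels $1$ and $i$ gives the required pairs.

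The distributions $F_i^+$ and $F_i^-$ agree below $y_i$. Their conditional distributions on $\{x\ge y_i\}$ are at Hellinger distance at most $12\varepsilon_i$. By Lemma 4.3 they are $(768\,\varepsilon_i\delta_i/\mu)$-close.

A successful procedure outputs configuration 1 with probability at least $2/3$ on input 1, and with probability at most $1/3$ on every other input. Lemma 4.5 completes the proof. ∎
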